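# The Price of Group and Individual Fairness in Federated Learning, With and Without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair federated learning methods such as GIFAIR-FL re-weight clients. In each round the server sees the client losses and one weighted sum of gradients. We determine, up to absolute constants, how many such rounds an arbitrary randomized protocol needs to find an $\epsilon$-stationary point of the GIFAIR-FL objective with smooth non-convex losses. Fairness among $d$ groups multiplies the $\epsilon^{-2}$ cost of ordinary training by $d^{1/4}$. If the gradient dissimilarity is at most $\zeta$, this factor stops growing at $(\zeta/\epsilon)^{1/3}$. A deterministic protocol attains the bound, so client sampling and random sketches cannot help. Worst-group fairness behaves differently: we give a randomized protocol with $\tilde O(\epsilon^{-5/2})$ rounds, whereas deterministic protocols need $\Omega(\epsilon^{-8/3})$.

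## 1 Introduction

Federated learning (FL) trains one model for many devices whose data stay local (McMahan et al. 2017). Communication is scarce, and under secure aggregation the server sees only a sum of updates (Bonawitz et al. 2017). A model that is good on average may still serve some groups poorly. The usual remedy works through the same narrow channel: clients report their losses, and the server changes their weights.

Yue, Nouiehed and Al Kontar (2021) proposed a simple remedy of this kind, GIFAIR-FL. It penalizes all pairwise gaps between group losses, which amounts to weighting groups by rank. They argue that it is about as cheap as ordinary FL. Their analysis treats the objective as smooth, but the objective has a kink wherever two groups tie, and the penalty steers toward ties.

So how many rounds does fairness cost, and how does the cost change between a few groups and one group per client? An answer must cover randomized protocols, because federated systems sample their clients. We will see that randomization can change the exponent.

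**Contribution:** For the GIFAIR-FL objective we find the **optimal number of rounds over all randomized protocols**, as a function of the number of groups, the penalty strength, the heterogeneity and the accuracy. For worst-group fairness we prove a **polynomial separation between randomized and deterministic protocols**. The table shows the main regimes as $\epsilon\to0$. The first row is known (Carmon et al. 2020).

| Objective | Deterministic | Randomized |
|---|---|---|
| Average loss | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| GIFAIR-FL, $d$ groups, any heterogeneity | $\Theta(d^{1/4}\epsilon^{-2})$ | $\Theta(d^{1/4}\epsilon^{-2})$ |
| GIFAIR-FL, many groups, bounded heterogeneity | $\Theta(\epsilon^{-7/3})$ | $\Theta(\epsilon^{-7/3})$ |
| Worst of many groups, bounded heterogeneity | $\Omega(\epsilon^{-8/3})$ | $\Omega(\epsilon^{-7/3})$ and $\tilde O(\epsilon^{-5/2})$ |

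**Organization:** Sec. 2 defines the model and reviews related work. Sec. 3 treats the GIFAIR-FL objective, and Sec. 4 treats worst-group fairness. Sec. 5 concludes. All proofs are in the Appendix.

## 2 Background

**Notation:** There are $K$ clients with losses $F_k$ and weights $p_k>0$ summing to one. They form groups $\mathcal A_1,\dots,\mathcal A_d$ with $d\ge2$, and client $k$ is in group $s_k$. Put
$$F=\sum_kp_kF_k,\qquad L_i=\frac1{|\mathcal A_i|}\sum_{k\in\mathcal A_i}F_k,\qquad \mathbf L=(L_1,\dots,L_d).$$
For $v\in\mathbb R^d$ with mean $\bar v$, let $\mathrm{MAD}(v)=\frac1d\sum_i|v_i-\bar v|$ and $\mathrm{SD}(v)=(\frac1d\sum_i(v_i-\bar v)^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, and $P_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$.

A *penalty* is a convex, positively homogeneous $h:\mathbb R^d\to\mathbb R$ that is unchanged when a constant is added to all coordinates. The objective and its subdifferential are
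$$H=F+h(\mathbf L),\qquad \partial H(\theta)=\Big\{\nabla F(\theta)+\sum_iu_i\nabla L_i(\theta):u\in\partial h(\mathbf L(\theta))\Big\}.$$

**Assumption 1.** Each $F_k$ has an $L$-Lipschitz gradient, and $H(0)-\inf H\le\Delta$.

**Assumption 2.** $\|\nabla F_k(\theta)-\nabla F(\theta)\|\le\zeta$ for all $k$ and $\theta$. We allow $\zeta=\infty$.

**Re-weighting protocols:** In each round the server chooses a point $\theta$ and weights $w\in\mathbb R^K$. It receives
$$F_1(\theta),\dots,F_K(\theta)\qquad\text{and}\qquad\sum_kw_k\nabla F_k(\theta).$$
Its choices and its output may depend in any measurable way on earlier answers and on random coins. Client sampling is the case of random weights with zeros. GIFAIR-FL with one local step and exact ranks is such a protocol. A round with signed weights can be replaced by two rounds with positive weights.

**Defining the cost of fairness:** Near a kink the gradient need not be small. We therefore use the standard notion of near-stationarity (Drusvyatskiy and Paquette 2019).

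**Definition 1.** A point $\theta$ is *$\epsilon$-stationary* if some $\theta'$ with $\|\theta'-\theta\|\le\epsilon/L$ has $\operatorname{dist}(0,\partial H(\theta'))\le\epsilon$. The *round complexity* $T^*$ is the least $T$ such that some $T$-round protocol returns an $\epsilon$-stationary point with probability at least $1/2$, on every instance of every dimension that satisfies Assumptions 1 and 2.

All bounds use two scale-free quantities,
$$N=L\Delta/\epsilon^2,\qquad Z=\zeta/\epsilon .$$
Throughout, $N$ exceeds a large absolute constant. With no penalty, $T^*=\Theta(N)$.

### 2.1 Literature Overview

**Fair FL:** Agnostic FL (Mohri et al. 2019) minimizes the worst mixture of losses. The method q-FFL (Li et al. 2020) weights clients by a power of their loss, and GIFAIR-FL weights them by rank. These papers give no lower bounds on rounds.

**Composite and minimax optimization:** The prox-linear method takes $O(N)$ steps, but fetching every group gradient costs $d$ rounds per step. With Jacobian-vector products only, Drusvyatskiy and Paquette (2019) obtain $\tilde O(\epsilon^{-3})$. For general nonconvex-concave minimax problems, the exponent 3 is optimal among zero-respecting and among deterministic methods (Wu, Gu and Yang 2026; Pan, Zheng and Li 2026).

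**Learning a matrix while optimizing:** Karmarkar, O'Carroll and Sidford (2025, 2026) solve a matrix game with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. This matches deterministic lower bounds of Kornowski and Shamir (2025). Paying that price at each prox-linear step suggests $\epsilon^{-8/3}$ rounds. Algorithm 1 borrows the rule of Karmarkar et al. that a failed extragradient step improves a matrix model. It also uses the ideas of tracking a drifting matrix (Jiang, Mokhtari and Patitucci 2024) and refreshing it lazily (Doikov, Chayti and Jaggi 2023). Algorithm 2 builds on sketched preconditioning (Pilanci and Wainwright 2016).

**Lower-bound techniques:** We hide a chain in random directions, as do Carmon et al. (2020), and place a linear-algebra problem between its links, as do Sun and Hong (2019). Conditioning a Gaussian matrix on adaptive products follows Braverman et al. (2020). Zhang et al. (2026) handle randomized methods and visible matrices for a different problem, with Lipschitz Hessians.

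**Features of this work:** The aggregate is linear in the weights, so random weights expose part of every direction hidden in the Jacobian. Our lower bound tolerates this leak. It remains valid until a constant fraction of the matrix has been queried, and this yields the exact dependence on $d$.

## 3 FAIR-TRACK: An Optimal Protocol for Group and Individual Fairness

We consider penalties that satisfy, for some strength $\tau\in(0,1]$,
$$\tfrac\tau2\,\mathrm{MAD}(v)\le h(v)\le\tau\,\mathrm{SD}(v).\tag{1}$$
One example is $\tau\,\mathrm{SD}$, which corresponds to the variance criterion that Yue et al. use to measure fairness. Their training objective is another.

**Lemma 1.** The GIFAIR-FL penalty $h(v)=\lambda\sum_{i<j}|v_i-v_j|$ satisfies (1) with $\tau=\lambda d(d-1)$. Moreover, $\tau\le1$ whenever $\lambda\le\lambda_{\max}=\min_kp_k|\mathcal A_{s_k}|/(d-1)$, which covers the range used by Yue et al.

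Let $\mathbf D=\tau d^{-1/2}(\mathbf L-\bar L\mathbf 1)$, and let $J$ be its Jacobian. By (1), there is a compact convex set $\mathcal U\ni0$ in the unit ball with
$$H(\theta)=F(\theta)+\max_{u\in\mathcal U}\langle u,\mathbf D(\theta)\rangle .$$
Centering does not increase a sum of squares, so Assumptions 1 and 2 give
$$\|J(\theta)\|_F\le\tau\zeta,\qquad\|J(\theta)-J(\theta')\|_F\le\tau L\|\theta-\theta'\|.\tag{2}$$
The Jacobian thus drifts slowly in Frobenius norm, and the server can track its large directions.

### 3.1 Algorithm

At a center $\theta$, the server approximately minimizes $H$ on a ball of radius $\rho$. Let $\mathcal Z=\{(z,u):\|z\|\le1,\ u\in\mathcal U\}$, with Euclidean projection $\Pi$. One round evaluates
$$\Psi(z,u)=\big(\nabla F(\theta+\rho z)+J(\theta+\rho z)^\top u,\ -\mathbf D(\theta+\rho z)/\rho\big).$$

**Algorithm 1 (FAIR-TRACK).** *Data:* $t\ge1$, an epoch length $m$, and a reset rule for the model $\hat J$. The *exact* reset $\hat J\leftarrow J(\theta)$ costs $d$ rounds. The *zero* reset $\hat J\leftarrow0$ is free.

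Set $\theta=0$, $\rho=\epsilon/(112L)$, $\beta=t\epsilon$ and $\delta=2L\rho$. Repeat the following outer step.

1. If the number of completed outer steps is a multiple of $m$, reset $\hat J$. Set $a=(z,u)=(0,0)$.
2. Run trials until $\lceil4t\rceil$ are accepted.
   - With $\mathcal J(z,u)=(\hat J^\top u,-\hat Jz)$, find $a'=(z',u')$ such that $a'=\Pi\big(a-\beta^{-1}[\Psi(a)+\mathcal J(a'-a)]\big)$.
   - Compute $e=(e_1,e_2)=\Psi(a')-\Psi(a)-\mathcal J(a'-a)$.
   - If $\|e_1\|>\beta\|u'-u\|+2\delta$, reject with $v=(u'-u)/\|u'-u\|$. Otherwise, if $\|e_2\|>\beta\|z'-z\|+2\delta$, reject with $v=e_2/\|e_2\|$.
   - On rejection, query $J(\theta)^\top v$ and set $\hat J\leftarrow\hat J+vv^\top(J(\theta)-\hat J)$. Otherwise accept and set $a\leftarrow\Pi(a-\beta^{-1}\Psi(a'))$.
3. Let $\bar z$ be the average of the accepted $z'$. If $H(\theta+\rho\bar z)\le H(\theta)-\rho\epsilon/4$, move to $\theta+\rho\bar z$. Otherwise return $\theta$.

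**Remark 1.** The map $\mathcal J$ is skew-symmetric. Hence $a'$ is the unique solution of a strongly monotone variational inequality, which the server solves without communication.

### 3.2 Convergence Guarantees

Define the overhead
$$t^*=\min\Big\{(\tau^2d)^{1/4}+\frac dN,\ \ (\tau^2Z)^{1/3}+\Big(\frac{\tau^2Z^2}N\Big)^{1/3}\Big\}.$$

**Theorem 1.** Let $h$ satisfy (1). For a suitable choice of its data, Algorithm 1 returns an $\epsilon$-stationary point within $CN(1+t^*)$ rounds.

Our main result is that no protocol does better.

**Theorem 2.** Fix any groups, any weights $p_k$, any $\tau\in(0,1]$, and any penalty with $\frac\tau2\mathrm{MAD}(v)\le h(v)\le2\|v\|_\infty$. Then $T^*\ge cN(1+t^*)$. In particular, for the GIFAIR-FL penalty and every other penalty satisfying (1),
$$T^*=\Theta\big(N(1+t^*)\big).$$

**Remark 2.** The terms with $N$ in the denominator are start-up costs. At high accuracy the overhead is $\min\{(\tau^2d)^{1/4},(\tau^2\zeta/\epsilon)^{1/3}\}$. Fairness then costs only a constant factor exactly when $\tau^2\min\{d,\zeta/\epsilon\}=O(1)$. For constant $\tau$, the cost grows as $d^{1/4}$ until $d\approx(\zeta/\epsilon)^{4/3}$. Beyond that point, individual fairness is no more expensive than group fairness.

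### 3.3 Discussion and Limitations

Our model gives each client one exact gradient per round. The lower bound does not cover several local steps per round, and the upper bound does not treat mini-batch noise. We count only communication, so the server may store $\hat J$ and solve convex subproblems. As is usual for dimension-free lower bounds, the hard instances have high dimension.

## 4 FAIR-SKETCH: A Randomized Protocol for Worst-Group Fairness

Now take $p_k=1/(d|\mathcal A_{s_k}|)$, so that $F=\bar L$, and let $\zeta<\infty$. For a nonempty closed convex subset $\mathcal W$ of the probability simplex, consider
$$H(\theta)=\max_{w\in\mathcal W}\langle w,\mathbf L(\theta)\rangle.\tag{3}$$
The full simplex gives the worst-group loss. Its penalty $h(v)=\max_iv_i-\bar v$ meets the hypothesis of Theorem 2 with $\tau=1$, but it violates the upper bound in (1).

**Theorem 3.** For every objective (3),
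$$T^*=\tilde O\big(N+N\sqrt Z+(NZ)^{2/3}\big),$$
where $\tilde O$ hides logarithms of $d$, $N$ and $2+Z$. If all differences $F_k-F$ are known to be affine, the term $N\sqrt Z$ can be dropped.

**Theorem 4.** Let $H=\max_iL_i$, $Z\ge C$ and $d\ge CN^2Z^{4/3}$. Every deterministic protocol needs $cNZ^{2/3}$ rounds, even if all differences $F_k-F$ are affine.

**Remark 3.** Fix $L$, $\Delta$ and $\zeta$, and let $d$ be a large enough power of $1/\epsilon$. Randomization lowers the cost from $\Omega(\epsilon^{-8/3})$ to $\tilde O(\epsilon^{-5/2})$. With affine differences it lowers the cost to $\tilde O(\epsilon^{-2})$, that of ordinary training.

The protocol learns only the lengths of gradient combinations, and it learns them from loss reports. Let $Y(\theta)$ be the matrix with columns $\nabla L_i(\theta)$.

**Algorithm 2 (FAIR-SKETCH).** *Data:* $t\ge1$ and a sketch size $q$. Set $\theta=0$ and $\beta=t\epsilon$. Repeat:

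1. If there is no sketch, or $\theta$ is farther than $\beta/L$ from where the last sketch was taken, draw a matrix $\Gamma$ with $q$ rows and independent $\mathcal N(0,1/q)$ entries. Obtain $\tilde Y\approx\Gamma Y(\theta)$ from loss differences along the rows of $\Gamma$.
2. Approximately minimize $\varphi(w)=\frac12\|Y(\theta)w\|^2-3L\langle\mathbf L(\theta),w\rangle$ over $\mathcal W$, by an accelerated method preconditioned with $\tilde Y$ (Appendix A.5).
3. Set $s=-Y(\theta)w/(3L)$. If $\|s\|\le\epsilon/(8L)$, return $\theta$. Otherwise move to $\theta+s$.

## 5 Conclusion

For re-weighting protocols, the round complexity of the GIFAIR-FL objective is now known up to constants, and randomization does not reduce it. For worst-group fairness, randomization reduces the cost by a polynomial factor. We have not found the optimal randomized exponent in that case: it lies between $7/3$ and $5/2$. Whether local steps can lower the overhead is also open.

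# Appendix

## A Detailed Proofs

### A.1 Proof of Lemma 1 and a Stationarity Test

**Proof of Lemma 1.** Since $\sum_j|v_i-v_j|\ge d|v_i-\bar v|$, we have $\sum_{i<j}|v_i-v_j|\ge\frac{d^2}2\mathrm{MAD}(v)$. Also $\sum_{i<j}(v_i-v_j)^2=d^2\,\mathrm{SD}(v)^2$ and $\binom d2\le(d-1)^2$. The Cauchy–Schwarz inequality then gives $\sum_{i<j}|v_i-v_j|\le d(d-1)\,\mathrm{SD}(v)$. Finally, some group has total weight at most $1/d$, so $\lambda_{\max}\le1/(d(d-1))$. ∎

**Lemma 2.** If $H>H(\theta)-\epsilon\rho$ on the closed ball of radius $\rho$ around $\theta$, then some $\theta'$ in that ball has $\operatorname{dist}(0,\partial H(\theta'))\le\epsilon$.

**Proof.** A minimizer $\theta'$ of $H+\epsilon\|\cdot-\theta\|$ over the ball is interior. Hence the directional derivative satisfies $H'(\theta';v)\ge-\epsilon\|v\|$ for all $v$. This derivative is the support function of the compact convex set $\partial H(\theta')$, so the claim follows by separation. ∎

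### A.2 Upper Bound (Theorem 1)

**Part I: One outer step.** Write $J=J(\theta)$ and define
$$\Upsilon(z,u)=\langle\nabla F(\theta),z\rangle+\langle u,\mathbf D(\theta)/\rho+Jz\rangle,\qquad\Psi_0=(\nabla_z\Upsilon,-\nabla_u\Upsilon).$$
By (2), each block of $\Psi-\Psi_0$ has norm at most $\delta$ on $\mathcal Z$, and
$$\big|H(\theta+\rho z)-F(\theta)-\rho\max_{u\in\mathcal U}\Upsilon(z,u)\big|\le L\rho^2.\tag{4}$$

Consider an accepted trial with new point $a^+$. It has $\|e\|\le\beta\|a'-a\|+3\delta$. Adding the optimality conditions of the two projections gives, for every $b\in\mathcal Z$,
$$\langle\Psi(a'),a'-b\rangle\le\tfrac\beta2\big(\|a-b\|^2-\|a^+-b\|^2-\|a'-a\|^2-\|a'-a^+\|^2\big)+\langle e,a'-a^+\rangle .$$
Each block of $\mathcal Z$ has diameter at most 2. Therefore
$$\langle\Psi_0(a'),a'-b\rangle\le\tfrac\beta2\big(\|a-b\|^2-\|a^+-b\|^2\big)+13\delta .$$
For $b=(z_b,u_b)$ the left side equals $\Upsilon(z',u_b)-\Upsilon(z_b,u')$. Averaging over the accepted trials shows that $\bar z$ minimizes $\max_u\Upsilon(\cdot,u)$ up to $\epsilon/4+13\delta$. By (4) and $28L\rho=\epsilon/4$,
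$$H(\theta+\rho\bar z)\le\min_{\|z\|\le1}H(\theta+\rho z)+\rho\epsilon/2 .$$
So Lemma 2 applies when the algorithm stops. Every move lowers $H$ by at least $\rho\epsilon/4$, so there are $O(N)$ outer steps.

**Part II: Rejections.** Let $E=J-\hat J$. Then $e_1$ is within $2\delta$ of $E^\top(u'-u)$, and $e_2$ is within $2\delta$ of $-E(z'-z)$. A rejection of the first kind gives $\|E^\top v\|>\beta$ directly. One of the second kind gives $\langle v,-E(z'-z)\rangle>\beta\|z'-z\|$, which implies the same bound. The update replaces $E$ by $(I-vv^\top)E$, so it lowers $\|E\|_F^2$ by more than $\beta^2$.

A move raises $\|E\|_F$ by at most $\tau\epsilon$. Let $n_{\rm left}$ be the number of moves left in the epoch. The quantity $(\|E\|_F+\tau\epsilon\,n_{\rm left})^2$ never increases within the epoch, and each rejection lowers it by at least $\beta^2$. An epoch with $m_e\le m$ steps and initial error $E_0$ therefore has at most $(\|E_0\|_F+m_e\tau\epsilon)^2/\beta^2$ rejections.

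**Part III: Counting rounds.** A trial costs at most three rounds. With the exact reset and $m=\lceil d/t\rceil$, the total is
$$O\big(Nt+d+N\tau^2d/t^3\big).$$
Take $t=1+(\tau^2d)^{1/4}$. With the zero reset and $m=\lceil Z+1\rceil$, the total is
$$O\big(Nt+\tau^2Z(N+Z)/t^2\big).$$
Take $t=1+(\tau^2Z(1+Z/N))^{1/3}$. The better of the two choices proves the theorem. ∎

### A.3 A Chain of Locked Links

Both lower bounds use one construction. Link $j$ shows a *hint* $b_j$. Querying near its *target* $\tilde z_j$ releases a *key* $\kappa_j$, which opens the next link.

Fix two $C^2$ functions with bounded first and second derivatives:

- a nondecreasing $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$;
- a function $\phi:\mathbb R\to[0,8]$ with $0\le\phi'\le1$ and $\phi(s)=s+4$ on $[-3,3]$.

Let $\Phi(s)=\int_{-\infty}^s(1-|s'|)_+\,ds'$. The bump $B_a(v)=\chi(2-\|v\|/a)$ equals 1 for $\|v\|\le a$ and 0 for $\|v\|\ge2a$.

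The variable is $\theta=(x,r,\omega_1,\dots,\omega_M)$, where the scalar $r$ selects a link. For $1\le j\le M$, let $\|b_j\|\le1$, $\|\tilde z_j\|\le2$ and $\|\kappa_j\|=1$, and put
$$\psi_j=B_{1/8}(\omega_j-\kappa_j),\qquad e_j=\psi_{j-1}\,B_{1/5}(r-j+\tfrac12),$$
$$a_j=\chi\big(B_{1/4}(\omega_j-\kappa_j)+\psi_{j+1}+e_jB_{1/25}(x-\tilde z_j)\big).$$
Here $\psi_0=1$, and $\psi_j=0$ for $j>M$. For a large absolute constant $\Lambda$, define
$$g=\tfrac12\|x\|^2+\sum_{j=1}^M\Big[\tfrac12\|\omega_j\|^2-e_j\phi(\langle b_j,x\rangle)-a_j\phi(\langle\kappa_j,\omega_j\rangle)\Big]+\Lambda\Big[2\sum_{j\ge1}(1-\psi_j)\Phi(r-j)-r\Big].$$

Every summand has an $O(1)$-Lipschitz gradient and involves at most three consecutive $\omega_j$. Near any point, only $O(1)$ summands depend on $(x,r)$. Hence $\nabla g$ is $O(1)$-Lipschitz. The last bracket is at least $-M-1$, so $g(0)-\inf g\le CM$.

Call $\theta$ *$j$-blind* if $\|\omega_i-\kappa_i\|>1/2$ for all $i\ge j$. Say that $\theta$ *hits* link $j$ if $|r-j+\frac12|\le\frac25$ and $\|x-\tilde z_j\|\le\frac2{25}$. The definitions give the following property.

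> **Locality.** Near a $j$-blind point, $g$ is given by a formula that uses only $(b_i,\tilde z_i,\kappa_i)_{i\le j}$. If the point does not hit link $j$, the formula uses neither $\tilde z_j$ nor $\kappa_j$.

The client losses will be
$$F_k=g+f_{s_k},\qquad f(x,r)=W(r)\operatorname{sat}(x)\in\mathbb R^d .$$
Here $\operatorname{sat}$ is either the identity or the map $x\mapsto R\,(\phi(\|x\|/R)-4)\,x/\|x\|$ for some $R\ge1$. Both are the identity for $\|x\|\le3$. We will have $\sum_kp_kf_{s_k}=0$, so that $H=g+h(f)$. The rows of the derivative $W'(r)$ will have norm at most an absolute constant $C_1$.

**Lemma 3.** Let $0\le h(v)\le2\|v\|_\infty$ for all $v$. Suppose that for each $j$ there is $z_j$ with $\|z_j-\tilde z_j\|\le1/50$ such that, for all $r\in[j-1,j]$ and all $x$,
$$W(r)z_j=0,\qquad\langle b_j-z_j,x-z_j\rangle\le h(W(r)x).\tag{5}$$
Then $\operatorname{dist}(0,\partial H(\theta))\le1/100$ implies $\|\omega_M-\kappa_M\|\le1/100$.

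**Proof.** Let $\gamma=\nabla g+\sum_iu_i\nabla f_i$ have norm at most $1/100$, with $u\in\partial h(f)$. Then $\|u\|_1\le2$ and $\langle u,f\rangle=h(f)\ge0$. The function $g$ is nonincreasing in the value of each bump centered at a key or a target. Such a bump therefore contributes a nonnegative multiple of $\omega_j-\kappa_j$ or of $x-\tilde z_j$ to the gradient. We write $\nu\ge0$ for these multiples.

*The keys.* If $a_j=1$, then
$$\gamma_{\omega_j}=\omega_j-\phi'(\langle\kappa_j,\omega_j\rangle)\kappa_j+\nu(\omega_j-\kappa_j).$$
If $|\langle\kappa_j,\omega_j\rangle|>3$, the component along $\kappa_j$ has size at least 2, which is impossible. So $\gamma_{\omega_j}=(1+\nu)(\omega_j-\kappa_j)$. Thus $\|\omega_j-\kappa_j\|\le1/100$ and $\psi_j=1$.

Either of $\psi_j>0$ and $\psi_{j+1}=1$ forces $a_j=1$. Hence for some $j\ge1$ we have $\psi_i=1$ for $i<j$ and $\psi_i=0$ for $i\ge j$. If $j>M$, we are done. Suppose $j\le M$, so that $a_j<1$.

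*The size of $x$.* The derivative of $\operatorname{sat}$ in the direction $x$ is a nonnegative multiple of $\operatorname{sat}(x)$. So the penalty contributes a nonnegative amount to $\langle\gamma_x,x\rangle$. At most one $e_i$ is nonzero. If $\|x\|\ge2$, it follows that $\langle\gamma_x,x\rangle\ge\|x\|^2-\|x\|\ge\|x\|$, which is impossible. Thus $\|x\|<2$.

*The selector $r$.* The last term of $g$ contributes $\Lambda(2\min\{1,(r-j+1)_+\}-1)$ to $\gamma_r$. The other terms contribute at most an absolute constant that does not depend on $\Lambda$. For large $\Lambda$ this forces $|r-j+\frac12|<\frac15$, and so $e_j=1$.

*The target.* Since $a_j<1$, we have $\|x-\tilde z_j\|>1/25$. Hence $\|x-z_j\|>1/50$ and $\langle x-\tilde z_j,x-z_j\rangle\ge0$. Now $\gamma_x=x-b_j+\nu(x-\tilde z_j)+W(r)^\top u$. By (5),
$$\langle\gamma_x,x-z_j\rangle\ge\|x-z_j\|^2-\langle b_j-z_j,x-z_j\rangle+h(W(r)x)\ge\|x-z_j\|^2 .$$
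This gives $\|\gamma\|>1/50$, a contradiction. ∎

**Normalization.** Our losses will have $L_0$-Lipschitz gradients for an absolute constant $L_0\ge1$. Rescaling $\theta$ and the losses preserves $N$ and $Z$, so we may take $L=L_0$ and $\epsilon=1/100$. Then $\zeta=Z/100$. Assumption 1 holds with $M=\lfloor cN\rfloor$, where $c\le1$ is small. By Lemma 3, **no $M$-blind point is $\epsilon$-stationary**.

### A.4 Randomized Lower Bound (Theorem 2)

**Part I: A random matrix.** Let $m$ and $t$ be integers above a large absolute constant, and put $n=mt$. Let $G$ be an $n\times(n+m)$ standard Gaussian matrix. Write $G_1$ for its first $m$ rows and $G_0$ for the rest. Almost surely $\mathcal K=\ker G_0$ has dimension $2m$. For $x=(\xi,y)\in\mathbb R^m\times\mathbb R^{n+m}$, define
$$Ax=n^{-1/2}\big(\sqrt m\,\xi+G_1y,\ G_0y\big),\qquad\Xi=m^{-1/2}\,G_1|_{\mathcal K}.$$
Call $G$ *good* if the $n$ singular values of $A$ lie in $[1/(8t),4]$ and the $m$ singular values of $\Xi$ lie in $[1/3,3]$.

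We use two facts about an $a\times b$ standard Gaussian matrix with $a\le b$.

- Its singular values lie within $\sqrt a+s$ of $\sqrt b$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek 2001).
- If $b-a\ge4$, its least singular value is at least $(b-a+1)/(2e\sqrt b)$ with probability at least $1-2^{-(b-a+1)}$ (Halko, Martinsson and Tropp 2011, Proposition 10.4).

Now $AA^\top\succeq GG^\top/n$, and $\sqrt m\,\Xi$ is an $m\times2m$ standard Gaussian matrix in an orthonormal basis of $\mathcal K$. Hence $G$ is good with probability at least $1/2$.

Let $b$ be a unit vector in the $\xi$-space and $z=P_{\ker A}b$. The $y$-part of $z$ minimizes $\|\Xi y+b\|^2+\|y\|^2$ over $\mathcal K$. It therefore equals $Qb$, where
$$Q=-\Xi^\top(I+\Xi\Xi^\top)^{-1}.$$
Always $QQ^\top\preceq P_{\mathcal K}$. If $G$ is good, then $\|Qb\|\ge3/10$.

A scaled Chebyshev polynomial $\pi$ of degree $O(t)$ has $\pi(0)=1$ and $|\pi|\le1/50$ on $[1/(64t^2),16]$. Define the target of the hint $b$ as $\tilde z=\pi(A^\top A)b$. If $G$ is good, then $\|\tilde z-z\|\le1/50$.

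**Part II: One query finds little of the kernel.**

**Lemma 4.** An algorithm, with side information independent of $G_0$, adaptively chooses pairs $(y_i,u_i)$. It receives $G_0y_i$, $G_0^\top u_i$ and $G_0^\top G_0y_i$. Let $\mathcal V_i=\operatorname{span}(y_1,\dots,y_i)$ and $X_i=\operatorname{tr}(P_{\mathcal K}P_{\mathcal V_i})$. Let $\mathcal F_i$ be its information after $i$ queries. For $i\le n/4$,
$$\mathbb E[X_{i+1}-X_i\mid\mathcal F_i]\le4/t .$$

**Proof.** Write $\mathcal V=\mathcal V_i$, $\mathcal R=G_0\mathcal V$ and $\mathcal L=\mathcal R+\operatorname{span}(u_1,\dots,u_i)$. The answers determine $G_0$ on $\mathcal V$ and $G_0^\top$ on $\mathcal L$. Each answer is a linear measurement of $G_0$ whose coefficients are fixed by earlier answers. By Gaussian conditioning, given $\mathcal F_i$, the map $P_{\mathcal L^\perp}G_0|_{\mathcal V^\perp}$ is again standard Gaussian.

The increment is zero or equals $\|P_{\mathcal K}v\|^2$, for an $\mathcal F_i$-measurable unit vector $v\perp\mathcal V$. Put
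$$\mathcal K'=P_{\mathcal V^\perp}\mathcal K=\{y\in\mathcal V^\perp:G_0y\in\mathcal R\}.$$
Then $\dim\mathcal K'\le2m$. Since $\langle v,y\rangle=\langle v,P_{\mathcal V^\perp}y\rangle$ for every $y$, we have $\|P_{\mathcal K}v\|\le\|P_{\mathcal K'}v\|$.

The space
$$\mathcal S=\{y\in\mathcal V^\perp:\ G_0y\perp\mathcal L\cap\mathcal R^\perp\}$$
is $\mathcal F_i$-measurable and has dimension at least $n-2i\ge n/2$. Moreover,
$$\mathcal K'=\{y\in\mathcal S:P_{\mathcal L^\perp}G_0y=0\}.$$
So the conditional law of $\mathcal K'$ is invariant under orthogonal maps of $\mathcal S$. It follows that $\mathbb E[P_{\mathcal K'}\mid\mathcal F_i]\preceq(2m/\dim\mathcal S)I\preceq(4/t)I$. ∎

**Part III: One matrix supports many hard links.** Let $m'=\lfloor c_0m\rfloor$ and $\ell=\lfloor c_0t\rfloor$ for a small absolute constant $c_0$. Draw $G$ conditioned on being good. Independently draw hints $b_1,\dots,b_{m'}$, independent and uniform on the unit sphere of the $\xi$-space.

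A deterministic player makes queries $(x,u)\mapsto(Ax,A^\top u)$. At a time of its choice it is shown $b_1$. While link $j$ is current, it may submit queries as guesses. A guess passes if $\|x-\tilde z_j\|\le2/25$, and the player then receives $\tilde z_j$ and $b_{j+1}$.

**Lemma 5.** The probability that the player passes all $m'$ links with at most $m'\ell/2$ queries in total is at most $1/8$.

**Proof.** We work with unconditioned $G$ and intersect with the good event. This loses a factor of at most 2.

The verdict on a guess is not a linear measurement, so we use a simulator that knows $G_1$ and follows the player. When $b_j$ is shown, the simulator does three things.

1. It makes the next $\ell$ queries that the player would make if every guess failed, padded with zeros if needed. Call these the trial queries.
2. It computes $\tilde z_j$ with $O(t)$ further queries.
3. It resumes the player from the moment $b_j$ was shown, and judges the guesses itself.

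The simulator stops when the player finishes or exhausts its budget. It is an algorithm as in Lemma 4. It makes at most $q=\lceil m'(2\ell+Ct)\rceil$ queries, and $q\le C'c_0n\le n/4$.

Call link $j$ *quick* if it is passed within $\ell$ queries after $b_j$ is shown. Let $\mathcal V^-$ and $\mathcal V^+$ be the simulator's spans just before and just after the trial queries of link $j$. Take both to be $\{0\}$ if the link is never reached.

If $G$ is good and the link is quick, the $y$-part of a trial query is within $2/25+1/50=1/10$ of $Qb_j$. In that case
$$0.09-0.01\le\|P_{\mathcal V^+}Qb_j\|^2\le\|P_{\mathcal V^-}Qb_j\|^2+\operatorname{tr}\big(P_{\mathcal K}(P_{\mathcal V^+}-P_{\mathcal V^-})\big).$$
The hint $b_j$ is independent of $(G,\mathcal V^-)$. By Lemma 4,
$$\mathbb E\|P_{\mathcal V^-}Qb_j\|^2\le\frac{\mathbb E\operatorname{tr}(P_{\mathcal K}P_{\mathcal V^-})}m\le\frac{4q}n .$$
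Whether a query is a trial query is known before it is made. So Lemma 4 bounds the mean of the trace term by $4\ell/t$.

By Markov's inequality, the probability that $G$ is good and link $j$ is quick is $O(c_0)$. Passing all links within the budget requires at least half of them to be quick. A second use of Markov's inequality proves the lemma for small $c_0$. ∎

**Part IV: The instance.** Assume $d\ge200n$ and $m\le t^3/\tau^2$.

We first need a $d\times n$ matrix $U$ with $\mathrm{MAD}(Uv)\ge\|v\|/3$ for all $v$. Draw $d'=\lfloor d/2\rfloor$ independent rows $U_i$ of random signs. Khintchine's inequality gives $\mathbb E|\langle U_i,v\rangle|\ge\|v\|/\sqrt2$. By symmetrization and contraction,
$$\mathbb E\sup_{\|v\|=1}\Big(\mathbb E|\langle U_1,v\rangle|-\frac1{d'}\sum_i|\langle U_i,v\rangle|\Big)\le2\sqrt{n/d'}\le\frac15 .$$
Fix an outcome for which the supremum is at most $1/5$. Append the negatives of these rows, and a zero row if $d$ is odd. Then subtract $\sum_kp_kU_{s_k}$ from every row, which does not change $\mathrm{MAD}(Uv)$. The resulting rows have norm at most $2\sqrt n$.

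Put $R=\lceil t\sqrt n/\tau\rceil\ge m$. Let $A_0,\dots,A_{S-1}$ come from independent Gaussian matrices conditioned on being good, and set
$$W(r)=\frac{48t}\tau\,U\sum_{s=0}^{S-1}B_R(r-5Rs)\,A_s .$$
Use the map $\operatorname{sat}$ with this $R$. The bumps have disjoint supports, so the rows of $W$, $W'$ and $W''$ have norms $O(R)$, $O(1)$ and $O(1/R)$. The same three bounds hold for $\operatorname{sat}$ and its first two derivatives. Hence $\|\nabla f_i\|\le CR$, and $\nabla f_i$ is $O(1)$-Lipschitz.

*Stage* $s$ consists of the links $5Rs+1,\dots,5Rs+m'$. They receive independent random hints, with $z_j$ and $\tilde z_j$ defined from $A_s$ as in Part I. On these links,
$$h(W(r)x)\ge8t\|A_sx\|\ge\operatorname{dist}(x,\ker A_s)\ge\langle b_j-z_j,x-z_j\rangle,$$
so (5) holds. All other links have $b_j=z_j=\tilde z_j=0$, and (5) is trivial for them. The keys are independent uniform unit vectors in a space of large dimension.

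**Part V: Counting rounds.** Fix the coins of a $T$-round protocol. Consider an ideal game with a current link $j$, initially 1. Each query is answered as if it were $j$-blind. A query that hits link $j$ advances the game to link $j+1$. The game finishes when link $M$ is hit.

By locality, each query made at link $j$ is independent of $\kappa_j,\dots,\kappa_M$. The same holds for the output if the game is unfinished. Take the key dimension large enough. Then, with probability at least $0.9$, each of these points is $j$-blind for its current $j$. On this event the real and ideal games agree until the ideal game finishes, and the protocol fails unless it does finish.

A round passes at most one link. Taking $W=0$, with all hints and targets zero, therefore gives $T^*\ge M\ge cN$.

Now use the instance of Part IV. A round involves at most one matrix $A_s$, and only through one pair $(A_sx,A_s^\top u)$. A hit in stage $s$ occurs in a round that involves $A_s$. Fix everything except $A_s$ and its hints. The ideal game is then played by a player as in Lemma 5.

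Call a stage *cheap* if it is completed with at most $m'\ell/2$ rounds that involve its matrix. Each stage is cheap with probability at most $1/8$. Finishing within $Sm'\ell/4$ rounds requires at least half of the stages to be cheap, which has probability at most $1/4$. The success probability is then at most $0.35$, on average over the coins and the instance. Hence
$$T^*\ge cSmt.\tag{6}$$

**Part VI: Parameters.** If $t^*\le C$, the bound $T^*\ge cN$ suffices. Otherwise, for a small absolute constant $c_1$, take
$$t=\lfloor c_1t^*\rfloor,\qquad m=\min\{\lfloor t^3/\tau^2\rfloor,M\},\qquad S=1+\Big\lfloor\frac{M-m}{5R}\Big\rfloor .$$
All stages then fit among the $M$ links. It remains to check three conditions.

- Either $t\le2c_1d/N$ or $t^4\le(2c_1)^4\tau^2d$. In both cases $200mt\le d$.
- Either $t^3\le(2c_1)^3\tau^2Z^2/N$ or $t^3\le(2c_1)^3\tau^2Z$. In both cases $R\le2(mt^3/\tau^2)^{1/2}\le Cc_1Z$, so Assumption 2 holds.
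- If $m=M$, then $Sm\ge M$. Otherwise $R\le3m$, and $Sm\ge M/16$.

Now (6) gives $T^*\ge cNt^*$. ∎

### A.5 Sketching (Theorem 3)

**Part I: The outer loop.** Write $Y=Y(\theta)$ and $\mu(s)=\max_{w\in\mathcal W}\langle w,\mathbf L(\theta)+Y^\top s\rangle$. Then $|H(\theta+s)-\mu(s)|\le\frac L2\|s\|^2$. By duality, the minimizer of $\mu(s)+\frac{3L}2\|s\|^2$ is $s^*=-Yw^*/(3L)$, where $w^*$ minimizes $\varphi$. Part III will ensure
$$\|Y(w-w^*)\|\le\epsilon/8,\qquad\text{that is,}\qquad\|s-s^*\|\le\eta:=\epsilon/(24L).\tag{7}$$

By the optimality of $s^*$, every $s'$ satisfies
$$H(\theta+s^*)\le H(\theta+s')+2L\|s'\|^2-L\|s^*\|^2 .$$
Choose $\theta+s'$ to be the endpoint of the previous exact step, with $s'=0$ at the start. Then $\|s'\|\le\eta$. Whenever the algorithm moves, $\|s^*\|\ge2\eta$. So the value of $H$ at the exact endpoints falls by at least $\frac L2\|s^*\|^2$ with each move. There are thus at most $288N$ moves, of total length at most $36\Delta/\epsilon$. At most $1+36N/t$ sketches are taken.

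At termination, $\|s^*\|\le\rho:=4\eta=\epsilon/(6L)$. Since $-3Ls^*\in\partial\mu(s^*)$, every $s'$ within $\rho$ of $s^*$ satisfies
$$H(\theta+s')\ge\mu(s^*)-3L\rho^2-2L\rho^2\ge H(\theta+s^*)-\tfrac{11}2L\rho^2 .$$
Lemma 2, applied at $\theta+s^*$, shows that $\theta$ is $\epsilon$-stationary.

**Part II: The sketch.** We use the matrix deviation inequality (Liaw et al. 2017). Let $\mathcal T$ be a set of Gaussian width $\mathsf w$ inside the centered ball of radius $\zeta$. With probability at least $1-e^{-\sigma^2}$,
$$\sup_{x\in\mathcal T}\big|\|\Gamma x\|-\|x\|\big|\le C(\mathsf w+\sigma\zeta)/\sqrt q .$$
Apply it to the convex hull of the vectors $\pm(\nabla L_i-\nabla F)$ at the sketch point. This set is fixed before $\Gamma$ is drawn, and it has $\mathsf w\le C\zeta\sqrt{\log d}$.

Take $q=1+\lceil CZ^2t^{-2}\log(dN)\rceil$. By smoothness, the finite differences can be made as accurate as we wish. Between sketches, each column of $Y$ moves by at most $\beta$. A union bound over the sketches shows that, with probability at least $1/2$, every step has
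$$\big|\|\tilde Yv\|-\|Yv\|\big|\le2\beta\|v\|_1\qquad\text{for all }v\perp\mathbf 1.\tag{8}$$

**Part III: The inner loop.** On $\mathbf 1^\perp$ use the norm $\|v\|_\star^2=\|\tilde Yv\|^2+4\beta^2\|v\|_1^2$. By (8), $\varphi$ is 2-smooth in this norm. For $w_0\in\mathcal W$, the function
$$V(w)=\tfrac12\|\tilde Y(w-w_0)\|^2+4\beta^2\sum_iw_i\log(dw_i)$$
is nonnegative. By Pinsker's inequality, it is 1-strongly convex in the same norm.

Under these conditions, the method of Nesterov (2005, Theorem 2) uses $I$ gradients to return $w$ with $\varphi(w)-\varphi(w^*)\le8V(w^*)/I^2$. Each gradient $Y^\top Yw-3L\mathbf L$ costs one aggregate and one finite difference. If the gradient errors have inner product at most $\delta'$ in absolute value with all differences of feasible points, the bound grows by only $3\delta'$ (d'Aspremont 2008). We take $\delta'\le\beta^2/I^2$.

The optimality of $w^*$ gives $\frac12\|Y(w-w^*)\|^2\le\varphi(w)-\varphi(w^*)$. Bounding $V(w^*)$ by (8), we obtain
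$$\|Y(w-w^*)\|^2\le\frac{16}{I^2}\Big(\|Y(w_0-w^*)\|^2+C\beta^2\log d\Big).$$
Initially $\|Y(w_0-w^*)\|\le2\zeta$. With $I=\lceil Ct\sqrt{\log d}\rceil$, restarting $O(\log(2+Z))$ times gives (7).

The total number of rounds is $\tilde O\big(Nt+(1+N/t)(1+Z^2/t^2)\big)$, and we stop the protocol at this budget. Taking $t=1+\sqrt Z+(Z^2/N)^{1/3}$ proves the first claim.

With affine differences, $Y(\theta)v$ does not depend on $\theta$ for $v\perp\mathbf 1$. One sketch then suffices, and we take $t=1+(Z^2/N)^{1/3}$. ∎

### A.6 Deterministic Lower Bound (Theorem 4)

**Part I: The instance.** Use A.3 with constant $W$ and with $\operatorname{sat}$ the identity. Let $t$ be even with $t=\Theta(Z^{2/3})$ and $2t^{3/2}\le\zeta$. Put $T=Mt/2$.

Take vectors $b_j,v_{j,1},\dots,v_{j,t}$ for $j\le M$, jointly orthonormal, and set $v_{j,0}=b_j/\sqrt t$. For each $j$ and $1\le l\le t$, take $u_{j,l}\in\mathbb R^{T+1}$ with $\|u_{j,l}\|_\infty=1$. Reserve $2(T+1)$ groups for the pair $(j,l)$, with rows
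$$\pm t^{3/2}\,u_{j,l}(i)\,(v_{j,l-1}-v_{j,l}),\qquad i=1,\dots,T+1 .$$
All other rows are zero. Then Assumption 2 holds, and
$$h(Wx)=t^{3/2}\max_{j,l}|\langle v_{j,l-1}-v_{j,l},x\rangle| .$$
Let $z_j=\tilde z_j=\frac12\big(b_j+t^{-1/2}\sum_{l=1}^tv_{j,l}\big)$. We have $Wz_j=0$ and $\langle b_j-z_j,z_j\rangle=0$. Also
$$\langle b_j-z_j,x\rangle=\frac1{2\sqrt t}\sum_{l=1}^t\langle v_{j,0}-v_{j,l},x\rangle\le h(Wx).$$
So (5) holds.

**Part II: The adversary.** Split $T$ rounds into $M$ phases of $t/2$ rounds, and choose the vectors in this order:

- $b_j$ at the start of phase $j$;
- $v_{j,l}$ and $u_{j,l}$ after seeing the $l$-th query of that phase;
- the remaining vectors of link $j$, including $\kappa_j$, when the phase ends.

Each vector is chosen orthogonal to the corresponding part of every query so far. For $u_{j,l}$, this part is the vector of weight differences between its paired groups. The key $\kappa_M$ is also chosen orthogonal to the last block of the output.

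Every query in phase $j$ is then $j$-blind. Its $x$-part is orthogonal to at least $t/2$ of the $v_{j,l}$, so $\|x-z_j\|\ge1/\sqrt8$ and it does not hit link $j$. Rows chosen later contribute nothing to its losses or its aggregate. By locality, each answer depends only on vectors already chosen, so the final instance is consistent with all answers.

The output is $M$-blind, and hence it is not $\epsilon$-stationary. More than $T\ge cNZ^{2/3}$ rounds are needed. ∎
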